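# Classification with Confidence when the Ideal Classifier Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study classification with class-specific coverage when the dimension $d$ is comparable with the sample size $n$. No parametric, sparse or low-dimensional form is assumed for the conditional class probability. The predictors need only have a square integrable density with respect to a Gaussian law. We show that a rotation-invariant procedure, even one designed for the true distribution, can exploit no more than the norm of the predictor and $O(1+n/d)$ bits of its linear projections. We then construct a single procedure with distribution-free finite-sample coverage. Under a mild condition on the radial variation of the density, it is asymptotically no more ambiguous than the best invariant procedure for each distribution, at the cost of an arbitrarily small fraction of additional data. The same holds under affine invariance when the covariance is unknown. Such adaptation is possible when $n=o(d\log d)$, and it fails when $n$ is a large constant multiple of $d\log d$.

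*Some key words:* Ambiguity; Conformal prediction; High-dimensional classification; Invariance; Neyman–Pearson lemma; Projection pursuit

## 1. INTRODUCTION

Let $(Y_i,X_i)$ $(i=1,\dots,n)$ and $(Y,X)$ be independent draws from a distribution $P$ on $\{0,1\}\times\mathbb R^d$. A set-valued classifier $h$ returns $\{0\}$, $\{1\}$ or the ambiguous answer $\{0,1\}$. For given $\alpha_0,\alpha_1\in(0,1)$, Lei (2014) considered the problem

$$
\text{minimize } \mathrm{pr}\{|h(X)|=2\}\quad\text{subject to}\quad \mathrm{pr}\{j\notin h(X)\mid Y=j\}\le\alpha_j\quad(j=0,1). \tag{1}
$$

He showed that thresholding $\eta(x)=\mathrm{pr}(Y=1\mid X=x)$ minimizes the ambiguity in both classes at once, and that this ideal classifier can be approached when $\eta$ is estimated accurately. He then asked what becomes of the ambiguity when the ideal cannot be approximated, mentioning naive Bayes (Bickel & Levina, 2004) and depth-based rules (Li et al., 2012).

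This situation is typical when $d$ is comparable with $n$. A more useful benchmark is then the best *procedure* for the distribution at hand. That benchmark needs a restriction, because a procedure tailored to $P$ could simply output the ideal classifier. We use the classical restriction of invariance: the competitor may know everything about $P$ except its orientation.

For a nonparametric class of distributions we obtain three results. First, such a competitor can do no better than the ideal classifier on a coarse grid formed from a few linear projections (Theorem 2). Second, one procedure that knows nothing about $P$ matches every competitor (Theorem 3). This extends Lei's optimality theorem from classifiers to learning procedures. Third, the sample size at which such a procedure ceases to exist has order $d\log d$ (Theorem 4). The first two results rest on a structure theorem for averages of rotated functions (Theorem 1).

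Earlier theory for (1) compares an estimate with the ideal classifier (Lei, 2014; Sadinle et al., 2019) or with the best member of a Vapnik–Chervonenkis class (Kalan et al., 2026). The resulting bounds do not vanish when $d$ is proportional to $n$, even for half-spaces. Exact results in that regime restrict the model or the method. Dobriban & Wager (2018), Lolas (2020) and Lu et al. (2026) treat spectral shrinkage in linear models. Barbier et al. (2019) find the Bayes risk of single-index models with a known link. Cui et al. (2023) and Camilli et al. (2023) relate particular random neural network models to generalized linear ones. Ghorbani et al. (2021) allow a general target function, but for kernel and random feature methods. Here both the target and the invariant method are arbitrary.

The cost of invariance has been studied by Ng (2004) and Li et al. (2021) for particular targets, and by Abbe & Boix-Adserà (2022) for noisy gradient descent. Competing with a symmetric procedure that knows the distribution is an idea from compound decision theory. It was carried out for permutations of a discrete alphabet by Acharya et al. (2013) and Orlitsky & Suresh (2015). We know of no earlier nonparametric result of this kind for rotations.

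## 2. THE FRAMEWORK

### 2·1. *Distributions and invariant procedures*

Limits are taken as $d\to\infty$. The distribution $P$ and the sample size $n$ may depend on $d$, while $\alpha_0,\alpha_1$ are fixed. Let $\pi_j=\mathrm{pr}(Y=j)$, and let $\lambda$ be the product of the uniform law on $\{0,1\}$ and $N(0,I_d)$. Our basic condition involves a constant $M$.

(A) $P$ has a density $p$ with respect to $\lambda$, with $\int p^2\,d\lambda\le M$ and $\min(\pi_0,\pi_1)\ge 1/M$.

If $X\sim N(0,I_d)$, then $\int p^2\,d\lambda\le2$ for every measurable $\eta$.

Let $\mathbb G$ be a group of affine maps that contains the rotation group $SO(d)$. A possibly randomized procedure $h$ is *$\mathbb G$-invariant* if the law of its output is unchanged when one element of $\mathbb G$ is applied to all training predictors and to the new predictor. Nearest neighbours and radial kernel methods are rotation-invariant. So are fully connected networks trained by gradient descent from isotropic Gaussian weights. Fisher's rule and rules based on affine-invariant depths are invariant under the full affine group.

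Write $\mathcal A_j(h)=\mathrm{pr}\{|h(X)|=2\mid Y=j\}$, averaged over the training data, and $\mathcal A(h)=\pi_0\mathcal A_0(h)+\pi_1\mathcal A_1(h)$. Let $e_j$ be the probability that $j\notin h(X)$, given $Y=j$ and the training data. We call $h$ *valid at $P$* if $E(e_j-\alpha_j)_+\to0$ for $j=0,1$. This says that the fitted classifier asymptotically satisfies the constraints in (1).

*Remark 1.* Any procedure becomes rotation-invariant if the data are first rotated at random. Our lower bounds therefore also apply to naive Bayes, the lasso, or any other procedure that is valid uniformly over the rotations of $P$. For these they bound the ambiguity averaged over orientations, and hence the ambiguity at the worst orientation.

### 2·2. *What an invariant procedure can learn*

Write $\theta=x/|x|$. For an integer $R\ge1$, the points $i/R$ with integer $|i|\le R^2$ cut the line into $2R^2+2$ intervals.

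DEFINITION 1. *A grid $\mathcal G$ is specified by unit vectors $v_1,\dots,v_r$ and positive integers $R_1,\dots,R_r$. The cell of $x$ records, for each $i$, which of the $2R_i^2+2$ intervals contains $d^{1/2}v_i^T\theta$. The size of the grid is $|\mathcal G|=\prod_i(2R_i^2+2)$.*

Thus a cell is described by $\log_2|\mathcal G|$ bits, and $r\le\log|\mathcal G|$. The common refinement of two grids is a grid whose size is the product of theirs. Let $E_{\mathcal G}$ denote conditional expectation under $\lambda$ given $y$, $|x|$ and the cell.

Let $\mu$ be Haar probability measure on $SO(d)$, and let KL denote Kullback–Leibler divergence. For $O\in SO(d)$ put $(Of)(y,x)=f(y,O^Tx)$.

THEOREM 1. *For each $\epsilon\in(0,1)$ there is a constant $c(\epsilon)$ with the following property. Suppose that $d\ge c(\epsilon)$ and $1\le L\le\epsilon^2(\log d)/800$. Let $|f|\le1$, and let $\xi$ be a probability measure on $SO(d)$ with $\mathrm{KL}(\xi,\mu)\le Ld$. Then $f_\xi=\int Of\,d\xi(O)$ satisfies*

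$$
\|f_\xi-E_{\mathcal G}f_\xi\|_{L^2(\lambda)}\le\epsilon
$$

*for some grid with $\log|\mathcal G|\le c(\epsilon)L$.*

No smoothness is required of $f$ or $\xi$. We apply the theorem with $\xi$ the posterior law of the unknown orientation, so that $L$ has order $1+n/d$.

Let $\nu(P,\mathcal G)$ be the optimal value of (1) over randomized classifiers that see only $|X|$ and the cell of $X$.

THEOREM 2. *Assume (A) and $n=o(d\log d)$. For each $\epsilon>0$ there is a constant $c$, depending only on $\epsilon$, $M$, $\alpha_0$ and $\alpha_1$, with the following property. If $h$ is rotation-invariant and valid at $P$, then for all large $d$ there is a grid such that*

$$
\log|\mathcal G|\le c\,(1+n/d),\qquad \mathcal A(h)\ge\nu(P,\mathcal G)-\epsilon .
$$

When $n=O(d)$, the number of projections and their resolution are bounded independently of $d$. Apart from the norm, the only structure available to an invariant method is then the kind sought by projection pursuit (Huber, 1985), whatever its computing power. The proofs are in Appendix A·1.

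## 3. ESTIMATION PROCEDURES

### 3·1. *A universal score*

The norm $|x|$ is invariant, so a competitor can use an arbitrarily irregular function of it without any data. We must exclude this. Divide $\mathbb R^d$ into $\lceil d^{1/2}\rceil$ concentric shells of equal Gaussian probability. Let $\bar p$ be the conditional expectation of $p$ under $\lambda$ given $y$, $\theta$ and the shell. For a fixed sequence $a_d\to0$, we assume

(R) $\int|p-\bar p|\,d\lambda\le a_d$.

This places no restriction on the dependence on $\theta$. Let $\mathcal P$ be the class of distributions satisfying (A) and (R), and let $\mathcal P_{\mathbb G}$ consist of their images under $\mathbb G$.

Fix a smallest $(1/d)$-net of the unit sphere in the span of the first $\lceil\log d\rceil$ coordinates. Consider all grids of size at most $d^{1/4}$ whose vectors belong to this net. Let $\mathcal F$ be the set of probability densities with respect to $\lambda$ that are proportional to a function of the label, the shell and the cell of such a grid, with values in $\{1/d,2/d,\dots,\lceil d^{1/8}\rceil\}$. Counting gives

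$$
\log|\mathcal F|=O(d^{3/4}\log d). \tag{2}
$$

Define a law $Q^N$ for $N$ cases as follows. Draw $q$ uniformly from $\mathcal F$ and $O$ from $\mu$, and then sample independently from $Oq$. Define $\tilde P^N$ in the same way with $q$ replaced by $p$.

PROPOSITION 1. *If $d=O(N)$ and $N=o(d\log d)$, then $\sup_{P\in\mathcal P}\mathrm{KL}(\tilde P^N,Q^N)=o(N)$.*

Thus, once the orientation is unknown, ignorance of everything else about $P$ costs a vanishing amount of information per case.

Let $\mathcal J_t$ be the $\sigma$-field of $\mathbb G$-invariant events determined by $t$ cases and one further predictor $X_{t+1}$. Our score $\hat\eta_t(x)$ is $Q^{t+1}(Y_{t+1}=1\mid\mathcal J_t)$, evaluated at the observed cases and $X_{t+1}=x$. For $\mathbb G=SO(d)$ it is

$$
\hat\eta_t(x)=\frac{b_t(1,x)}{b_t(0,x)+b_t(1,x)},\qquad 
b_t(y,x)=\sum_{q\in\mathcal F}\int (Oq)(y,x)\prod_{i=1}^t(Oq)(Y_i,X_i)\,d\mu(O).
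$$

### 3·2. *Coverage and optimality*

Fix $\delta>0$, and put $n'=\lceil\delta n\rceil$ and $\ell=\lceil n^{1/2}\rceil$. The procedure $\hat h$ uses $n+n'+\ell$ cases.

1. Draw $\tau$ uniformly from $\{n,\dots,n+n'-1\}$, and compute $\hat\eta_\tau$ from the first $\tau$ cases.
2. Give the new predictor and each of the last $\ell$ cases the score $s=(1-1/n)\hat\eta_\tau(x)+U/n$. The variables $U$ are independent and uniform on $[0,1]$, and serve to break ties.
3. Suppose that $\ell_j$ of the last $\ell$ cases have label $j$. Let $\hat t_0$ be the $\lfloor\alpha_0(\ell_0+1)\rfloor$th largest score in class 0. Let $\hat t_1$ be the $\lfloor\alpha_1(\ell_1+1)\rfloor$th smallest score in class 1. If a rank is zero, take $\hat t_0=1$ or $\hat t_1=0$ respectively.
4. Exclude label 0 if $s>\hat t_0$, and exclude label 1 if $s<\hat t_1$. If both are excluded, return $\{1\}$.

The last two steps are the usual class-specific conformal calibration (Vovk, 2013; Lei, 2014). The procedure does not depend on $M$ or $a_d$.

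THEOREM 3. *(a) For every distribution $P$, every $d$ and every $n$,*

$$
\mathrm{pr}\{j\in\hat h(X)\mid Y=j\}\ge1-\alpha_j\qquad(j=0,1).
$$

*(b) Suppose that $d=O(n)$ and $n=o(d\log d)$, and take any sequence $P\in\mathcal P_{\mathbb G}$. Then $\hat h$ is $\mathbb G$-invariant and valid at $P$. Moreover, every $\mathbb G$-invariant procedure $h$ that uses $n$ cases and is valid at $P$ satisfies*

$$
\mathcal A_j(\hat h)\le\mathcal A_j(h)+o(1)\qquad(j=0,1).
$$

The competitor $h$ may be designed for $P$, and it need not be valid anywhere else. As in Lei's theorem, optimality holds in both classes simultaneously.

*Remark 2.* The proof also shows that the ordinary classifier $\mathbb I\{\hat\eta_\tau(x)>1/2\}$ has misclassification probability at most $o(1)$ above that of any $\mathbb G$-invariant classifier trained on $n$ cases.

Theorem 3 yields a converse to Theorem 2.

COROLLARY 1. *Let $\mathbb G=SO(d)$. For each $K\ge1$ and $\epsilon>0$ there is a constant $c$ such that, if $P\in\mathcal P$ and $cd\le n=o(d\log d)$, then*

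$$
\mathcal A(\hat h)\le\inf_{|\mathcal G|\le K}\nu(P,\mathcal G)+\epsilon+o(1).
$$

### 3·3. *Examples*

In these examples the class probabilities are bounded away from zero.

*Example 1.* Let $X\sim N(0,I_d)$. Condition (R) holds if $\eta$ is any measurable function of the direction of $x$. It also holds if $\eta$ has Lipschitz constant at most $d^{1/3}$, because two radii drawn from the same shell differ by $O\{(\log d/d)^{1/2}\}$ on average. With $\mathbb G$ the affine group, Theorem 3 covers all affine images of these models, with no bound on the condition number of the covariance.

*Example 2.* Two Gaussian classes with a common covariance and bounded Mahalanobis distance form an affine image of a member of $\mathcal P$. The same is true if each class is a mixture of such Gaussians with means at bounded distances. Without being told any of this, $\hat h$ is asymptotically no more ambiguous than any valid rule based on Fisher's discriminant, quadratic discriminants or affine-invariant depths.

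*Example 3.* Let $d$ be even, $X\sim N(0,I_d)$ and

$$
Y=\mathbb I\{X(1)+(2d)^{-1/2}X^TBX>0\},
$$

where $X(1)$ is the first coordinate and $B$ is diagonal with equally many entries $1$ and $-1$. The ideal ambiguity is zero. However, given $|X|$ and any $O(\log d)$ linear forms, the quadratic term is asymptotically standard normal. By Theorem 2, valid invariant procedures are asymptotically at least as ambiguous as the ideal classifier for the probit model $\eta(x)=\Phi\{x(1)\}$.

## 4. THE LIMIT OF ADAPTATION

Theorem 2 allows a number of cells that is exponential in $n/d$. Once this number exceeds $n$, a competitor that knows the labels of the cells can have a decisive advantage.

THEOREM 4. *There are a constant $c$, depending only on $\alpha_0,\alpha_1$, and a finite family of distributions $P_\omega$, satisfying (A) and (R) with $M=2$ and $a_d=0$, such that the following hold.*

*(a) If $n\ge cd\log d$, then for every sequence $\omega$ some rotation-invariant procedure using $n$ cases is valid at $P_\omega$ and has zero ambiguity.*

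*(b) Suppose that a procedure uses at most $d^3$ cases and has class-specific noncoverage at most $\alpha_j+o(1)$, uniformly in $\omega$. Then its ambiguity is at least $1-\alpha_0-\alpha_1-o(1)$ for some $\omega$.*

When $\alpha_0+\alpha_1<1$, the bound in (b) is the ambiguity of a classifier that ignores the data. Hence the order $d\log d$ in Theorem 3 cannot be improved.

## 5. DISCUSSION

In the model studied here, the question of what happens when the ideal classifier is out of reach has a general answer. The attainable ambiguity is governed by a few projections, and the best invariant performance can be matched without knowing the form of $\eta$.

These are statistical results, and we do not give an efficient way to compute $\hat\eta_t$. We also have not determined the constant in the threshold $d\log d$.

When the covariance is unknown, our comparison is with affine-invariant procedures. Rotation-invariant procedures can then do better, as ridge regularization shows. Extending Theorem 3 to that comparison would require a version of Theorem 1 in which Haar measure is replaced by the posterior law of the population eigenvectors.

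## TECHNICAL DETAILS

### A·1. *Proofs of Section* 2

The proof of Theorem 1 has three steps: removing high frequencies, reducing to a moderate number of directions, and quantizing. The first step uses the dimension bound that underlies quasirandomness of groups (Gowers, 2008). Ellis et al. (2024) prove related mixing results for sets of measure at least $\exp(-cd^{1/3})$, whereas we need sets of measure $\exp(-Ld)$. The heat flow argument in Lemma A1 is in the spirit of Carlen et al. (2004). Selecting influential directions follows the idea of Friedgut (1998), and the final iteration is the energy increment argument of Frieze & Kannan (1999).

Write $z=(y,|x|)$. Under $\lambda$, the direction $\theta$ is uniform on the sphere and independent of $z$. Unmarked norms and inner products of functions are those of $L^2(\lambda)$, and $\nabla$ is the spherical gradient in $\theta$.

For $a<b$, let $D_{ab}=\theta_a\nabla_b-\theta_b\nabla_a$ be the generator of rotations in the $(a,b)$ plane. Then $\Delta=\sum_{a<b}D_{ab}^2$ is the spherical Laplacian. The operators $H_t=e^{t\Delta}$ are self-adjoint, commute with rotations, and contract the supremum norm. Let $O_t$ be Brownian motion on $SO(d)$ started at the identity, generated by the corresponding sum of squares of left-invariant vector fields. Thus $E(O_tf)=H_tf$.

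LEMMA A1. *If $|f|\le1$, $t>0$ and $m\ge2$ is even, then*

$$
\{E\langle f,O_tf\rangle^m\}^{1/m}\le\langle f,H_tf\rangle+2(m/d)^{1/2}.
$$

*Proof.* The process $M_u=\langle f,O_uH_{t-u}f\rangle$ $(0\le u\le t)$ is a continuous martingale. Its quadratic variation has derivative $2\sum_{a<b}\langle g,D_{ab}w\rangle^2$, where $g=O_u^{-1}f$ and $w=H_{t-u}f$. The functions $d^{1/2}\theta_a$ are orthonormal and $|g|\le1$, so Bessel's inequality gives

$$
\sum_{a<b}\langle g,D_{ab}w\rangle^2\le2\sum_{a,b}\langle\theta_a,g\nabla_bw\rangle^2\le\frac2d\|\nabla w\|^2 .
$$

Since $2\int_0^t\|\nabla H_uf\|^2du\le\|f\|^2\le1$, the total quadratic variation is at most $2/d$. Hence $\mathrm{pr}(|M_t-M_0|>x)\le2e^{-dx^2/4}$. Integrating this tail gives $E|M_t-M_0|^m\le2(2m/d)^{m/2}$, and Minkowski's inequality completes the proof. □

We use three standard facts about an irreducible representation $\varrho$ of $SO(d)$ (Faraut, 2008; Hall, 2015). Let its highest weight be $\kappa=(\kappa_1,\dots,\kappa_l)$, where $l=\lfloor d/2\rfloor$, and put $|\kappa|=\sum_i|\kappa_i|$.

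First, $E\varrho(O_t)=e^{-t\chi}I$, where the Casimir eigenvalue is

$$
\chi=\sum_i\kappa_i(\kappa_i+d-2i)\le(|\kappa|+d)^2 .
$$

Second, Plancherel's formula shows that the average of $\varrho$ over a set $A$ has operator norm at most $\{\mu(A)\dim\varrho\}^{-1/2}$.

Third, Weyl's formula expresses $\dim\varrho$ as a product over the positive roots $\beta$ of factors $1+\langle\kappa,\beta\rangle/\langle\kappa^0,\beta\rangle\ge1$, where $\kappa^0_i=d/2-i$. For $i<j$, one of the two positive roots supported on coordinates $i$ and $j$ contributes at least

$$
1+(|\kappa_i|+|\kappa_j|)/d\ge\{(1+|\kappa_i|/d)(1+|\kappa_j|/d)\}^{1/2}.
$$

Multiplying over pairs gives

$$
\dim\varrho\ge(1+|\kappa|/d)^{(l-1)/2}\ge(\chi/d^2)^{(l-1)/4}. \tag{A1}
$$

LEMMA A2. *There is an absolute constant $c_1$ with the following property. Let $\epsilon\in(0,1)$, $d\ge c_1\epsilon^{-4}$, $k\ge1$ and $s=1/(kd)$. If $|f|,|g|\le1$, then*

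$$
\mu\{O:|\langle g,O(f-H_sf)\rangle|>\epsilon\}\le(c_1\epsilon^{-5}/k)^{d/10}.
$$

*Proof.* Put $f_0=(f-H_sf)/2$ and $u=\epsilon/2$. The set in question is $A=\{O:|\langle g,Of_0\rangle|>u\}$. We may assume that $\mu(A)>0$ and $\epsilon^5k\ge2^{23}$.

Let $t=8s/u$, and choose an even integer $m$ between $2^{-15}u^4d$ and $2^{-14}u^4d$. By the spectral theorem,

$$
\langle f_0,H_tf_0\rangle\le\sup_{x\ge0}(sx)^2e^{-tx}\le(s/t)^2=u^2/64 .
$$

Lemma A1 therefore gives $E\langle f_0,O_tf_0\rangle^m\le(u^2/32)^m$.

Now let $SO(d)$ act on the $m$th tensor power of the complexified space $L^2(\lambda)$. Write $f_0^{\otimes m}=w_1+w_2$, where $w_1$ is the projection on the irreducible components with $\chi\le m/t$. By the first fact above,

$$
e^{-m}\|w_1\|^2\le E\langle f_0,O_tf_0\rangle^m .
$$

It follows that $\|w_1\|\le(u/2)^m\le u^m/4$.

Every component of $w_2$ has $\chi>m/t\ge2^{-23}\epsilon^5kd^2$. By (A1), its dimension is at least $D=(2^{-23}\epsilon^5k)^{d/10}$. Since $m$ is even, averaging over $A$ and using the second fact gives

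$$
u^m\le\frac1{\mu(A)}\int_A\langle g^{\otimes m},O^{\otimes m}f_0^{\otimes m}\rangle\,d\mu(O)\le\frac{u^m}4+\{\mu(A)D\}^{-1/2}.
$$

Thus $\mu(A)\le2u^{-2m}/D$. Finally $u^{-2m}\le e^d$, because $u^4\log(1/u)\le1$. □

For a subspace $V$ of dimension at most $d/2$, let $\Pi_V$ denote averaging over $SO(V^\perp)$. Equivalently, $\Pi_V$ is conditional expectation given $z$ and the projection of $\theta$ on $V$. It commutes with $H_t$ and does not increase $\|\nabla f\|$.

LEMMA A3. *Let $f$ and $g$ be bounded, with bounded first and second derivatives in $\theta$, and suppose that $\|\nabla f\|^2,\|\nabla g\|^2\le kd$. For $d\ge6$ and $1\le r\le d/2$, there is an $r$-dimensional subspace $V$ such that*

$$
\mu\{O:|\langle g,O(f-\Pi_Vf)\rangle|>\epsilon\}\le2\exp(-c_2dr\epsilon^2/k^2),
$$

*where $c_2>0$ is an absolute constant.*

*Proof.* Let $V$ be spanned by the $r$ leading eigenvectors of $J=\int\nabla f\,\nabla f^T\,d\lambda$. On $V^\perp$ the eigenvalues of $J$ are at most $kd/r$.

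For any skew-symmetric matrix $\Omega$,

$$
\int g\,\nabla f^T\Omega\theta\,d\lambda=\frac1{d-2}\int\nabla f^T\Omega\nabla g\,d\lambda. \tag{A2}
$$

To see this, fix $z$ and extend $f$ and $g$ from the sphere as homogeneous functions of degree zero. Then integrate by parts against a standard Gaussian vector $Z$. The Hessian term vanishes because $\Omega$ is skew-symmetric, and $E|Z|^{-2}=1/(d-2)$.

If $\Omega$ vanishes on $V$, the absolute value of (A2) is at most

$$
(d-2)^{-1}\{\mathrm{tr}(\Omega^TJ\Omega)\}^{1/2}\|\nabla g\|\le2kr^{-1/2}\|\Omega\|_F .
$$

The same bound holds with $g$ replaced by any of its rotations. So for fixed $O$, the function $W\mapsto\langle g,OWf\rangle$ on $SO(V^\perp)$ has gradient at most $2kr^{-1/2}$ in the Frobenius metric. Its mean is $\langle g,O\Pi_Vf\rangle$.

For $q\ge3$, a function on $SO(q)$ with gradient at most $b$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-cq\epsilon^2/b^2)$, where $c$ is absolute (Meckes, 2019, Ch. 5). The claim follows because $OW$ has law $\mu$ when $O$ does. □

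For $0\le\rho<1$, let $T_\rho w(a)=Ew\{\rho a+(1-\rho^2)^{1/2}Z\}$, where $Z\sim N(0,1)$. Let $S_R$ be Gaussian conditional expectation given the interval in Definition 1, and let $S_0$ be the unconditional expectation.

LEMMA A4. *Let $u\in(0,1)$ and $\rho_1,\dots,\rho_r\in[0,1)$. Put $R_i=0$ if $\rho_i\le u$, and $R_i=\lceil3u^{-1}(1-\rho_i)^{-3/2}\rceil$ otherwise. Then $T=\bigotimes_iT_{\rho_i}$ and $S=\bigotimes_iS_{R_i}$ satisfy $\|T-ST\|\le u$ as operators on $L^2\{N(0,I_r)\}$.*

*Proof.* Consider first one dimension, with $R\ge1$ and $w$ smooth and centred. A log-concave law on an interval has Poincaré constant at most the squared length of the interval (Payne & Weinberger, 1960). Gaussian integration by parts and the Gaussian Poincaré inequality give

$$
EZ^2w(Z)^2\le2\|w\|^2+4\|w'\|^2\le6\|w'\|^2 .
$$

Treating the bounded intervals and the two tails separately, we obtain $\|w-S_Rw\|^2\le7R^{-2}\|w'\|^2$.

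The Hermite expansion gives

$$
\|(T_\rho w)'\|^2\le\sup_{k\ge1}k\rho^{2k}\|w\|^2\le\|w\|^2/(1-\rho^2).
$$

Hence, if $\rho_i>u$, the operator $T_{\rho_i}-S_{R_i}T_{\rho_i}$ has norm at most $u(1-\rho_i)$. On centred functions, both $T_{\rho_i}$ and $S_{R_i}T_{\rho_i}$ have norm at most $\rho_i$.

The operators $T$ and $ST$ preserve the orthogonal Hoeffding components, which are indexed by subsets $I$ of $\{1,\dots,r\}$. If $I$ contains an index with $\rho_i\le u$, then on that component $ST=0$ and $\|T\|\le u$. Otherwise, telescoping bounds the norm of the difference by

$$
\sum_{i\in I}u(1-\rho_i)\prod_{j\in I,\,j<i}\rho_j\le u. \qquad\square
$$

LEMMA A5. *Let $\epsilon\in(0,1)$ and $1\le L\le(\log d)/100$, with $d$ large enough in terms of $\epsilon$. Suppose that $|f|,|g|\le1$ and*

$$
\mu\{O:|\langle g,Of\rangle|>\epsilon\}\ge e^{-Ld}.
$$

*Then $\|E_{\mathcal G}g\|\ge\epsilon/2$ for some grid with $\log|\mathcal G|\le c(\epsilon)L$.*

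*Proof.* Put

$$
u=\epsilon/14,\qquad k=c_1u^{-5}e^{20L},\qquad s=1/(kd),\qquad r=\lceil2Lk^2/(c_2u^2)\rceil .
$$

Then $r=O(d^{2/5}\log d)$, so $r^2\le d$ for large $d$. The functions $f^*=H_{s/2}f$ and $g^*=H_{s/2}g$ have squared gradient norms at most $\sup_xxe^{-sx}\le kd$.

Apply Lemma A2, then Lemma A3 to each argument, and then Lemma A2 again. This gives $r$-dimensional subspaces $U$ and $V$, not depending on $O$, such that

$$
\langle g,Of\rangle\approx\langle g^*,Of^*\rangle\approx\langle g^*,O\Pi_Vf^*\rangle\approx\langle\Pi_Ug^*,O\Pi_Vf^*\rangle\approx\langle\Pi_Ug,O\Pi_Vf\rangle .
$$

Each of the four errors is at most $u$ outside a set of $O$ with total measure at most $6e^{-2Ld}$.

Let $\rho_1,\dots,\rho_r$ be the cosines of the principal angles between $U$ and $OV$. Under $\mu$, the product $\Lambda=\prod_i(1-\rho_i^2)$ has Wilks's distribution. It is a product of independent beta variables with parameters $b_i=(d-r-i+1)/2$ and $r/2$ (Muirhead, 1982, Ch. 10). With $\psi$ the digamma function,

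$$
\log E\Lambda^{-d/4}=\sum_{i=1}^r\int_0^{r/2}\{\psi(b_i+x)-\psi(b_i+x-d/4)\}\,dx\le2r^2\le2d .
$$

Here we used $b_i-d/4\ge d/8$ and $\psi'(x)\le2/x$ for $x\ge1$. Markov's inequality gives $\mu(-\log\Lambda>16L)\le e^{-2Ld}$.

Since $7e^{-2Ld}<e^{-Ld}$, we can fix one rotation $O$ for which

$$
|\langle\Pi_Ug,O\Pi_Vf\rangle|\ge\epsilon-4u,\qquad-\sum_i\log(1-\rho_i^2)\le16L. \tag{A3}
$$

Let $a$ and $b$ be the coordinates of the projections of $d^{1/2}\theta$ in principal bases of $U$ and $OV$. Write $\Pi_Ug=g_1(z,a)$ and $O\Pi_Vf=f_1(z,b)$, with $|f_1|,|g_1|\le1$ everywhere.

The law of $2r$ orthonormal coordinates of $d^{1/2}\theta$ is within $O(r/d)$ of the standard Gaussian law in total variation (Diaconis & Freedman, 1987). At a cost of $u$ in (A3), we may therefore treat the pairs $(a_i,b_i)$ as independent standard bivariate normal vectors with correlations $\rho_i$. The inner product becomes $E(g_1Tf_1)$. Lemma A4, applied for each $z$, replaces $Tf_1$ by $w=STf_1$ at a further cost of $u$. Returning to the sphere costs $u$ once more, so

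$$
|\langle g,w(z,a)\rangle|\ge\epsilon-7u=\epsilon/2 .
$$

The function $w$ is bounded by 1. It depends only on $z$ and the cell of the grid formed from the principal vectors of $U$ with $\rho_i>u$. Hence $\|E_{\mathcal G}g\|\ge\epsilon/2$. For $\rho_i>u$ we have $\log(2R_i^2+2)\le-c(u)\log(1-\rho_i^2)$, so (A3) bounds the size of the grid. □

*Proof.* (Theorem 1) Put $u=\epsilon^2/4$ and $L'=2L/u$, so that $L'\le(\log d)/100$. Start with the trivial grid. Given the current grid $\mathcal G$, let

$$
g=(f_\xi-E_{\mathcal G}f_\xi)/2,\qquad A=\{O:|\langle g,Of\rangle|>u\}.
$$

Suppose first that $\mu(A)<e^{-L'd}$. The data processing inequality gives $\xi(A)\le(Ld+\log2)/(L'd)\le u$. Therefore

$$
\|f_\xi-E_{\mathcal G}f_\xi\|^2=2\int\langle g,Of\rangle\,d\xi(O)\le4u=\epsilon^2,
$$

and we stop.

Otherwise, Lemma A5 gives a grid $\mathcal G'$ with $\log|\mathcal G'|\le c(u)L'$ and $\|E_{\mathcal G'}g\|\ge u/2$. Refining $\mathcal G$ by $\mathcal G'$ increases $\|E_{\mathcal G}f_\xi\|^2$ by at least $u^2$. This can happen at most $u^{-2}$ times. □

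For the remaining arguments, draw $O$ from $\mu$ and then sample cases independently from $Op$. Let $\xi_t$ be the posterior law of $O$ given $t$ cases, and let $p_t=\int Op\,d\xi_t(O)$ be the predictive density.

LEMMA A6. *Assume (A), fix $\epsilon\in(0,1)$, and let $t=o(d\log d)$. For large $d$ there is a data-dependent grid such that*

$$
\log|\mathcal G|\le c(\epsilon,M)(1+t/d),\qquad E\|p_t-E_{\mathcal G}p_t\|_1\le\epsilon .
$$

*Proof.* The mutual information between $O$ and the data satisfies

$$
E\,\mathrm{KL}(\xi_t,\mu)\le t\int p\log p\,d\lambda\le t\log M .
$$

So $\mathrm{KL}(\xi_t,\mu)\le8t\epsilon^{-1}\log M$ with probability at least $1-\epsilon/8$. On this event apply Theorem 1 to $\min(p,B)/B$, with $B=8M/\epsilon$ and accuracy $\epsilon/(4B)$. Off the event use the trivial grid. Since $\int(p-B)_+\,d\lambda\le M/B$, the expected error is at most

$$
2M/B+\epsilon/4+2\epsilon/8=3\epsilon/4 .
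$$

The error is continuous in the grid vectors. We can therefore take them from a countable dense set, which makes the choice measurable. □

*Proof.* (Theorem 2) For each possible output $C$, let $\phi_C(x)$ be the probability that $h(x)=C$ given the training data. By invariance,

$$
\mathrm{pr}\{Y=j,\ h(X)=C\}=E\int\mathbb I(y=j)\,\phi_C\,p_n\,d\lambda .
$$

Take the grid of Lemma A6 with accuracy $u$, and replace each $\phi_C$ by $E_{\mathcal G}\phi_C$. Since $E_{\mathcal G}$ is self-adjoint, the absolute changes in these probabilities sum to at most $u$.

Given $O$ and the data, the rule $x\mapsto(E_{\mathcal G}\phi_C)(Ox)$ uses only the norm and the cell of a rotated grid. Its two noncoverage probabilities and its ambiguity under $P$ form a bounded random vector in $\mathbb R^3$. The means of these quantities are at most $\alpha_j+Mu+o(1)$ and $\mathcal A(h)+u$.

By Carathéodory's theorem, the mean vector is a convex combination of four values of the random vector. It is therefore achieved by a randomized classifier on the common refinement of four grids. Returning $\{0,1\}$ with additional probability $2Mu/\min_j\alpha_j$ restores the constraints in (1). Taking $u$ small enough completes the proof. □

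### A·2. *Proofs for Section* 3

The next proof conditions on extra observations to make a mixture nearly a product, as in Montanari (2008). The passage from a mixture code to a predictor follows Yang & Barron (1999).

We first record a perturbation bound. For large $d$ and any unit vector $v$, the density of $d^{1/2}v^T\theta$ is at most 1. If each of the $r$ vectors of a grid moves by at most $u$, Chebyshev's inequality gives, for every $w>0$,

$$
\lambda(\text{the cell of $x$ changes})\le ru^2/w^2+2|\mathcal G|w. \tag{A4}
$$

*Proof.* (Proposition 1) Fix $\epsilon\in(0,1/2)$. The numbers $k_t=E\int p_t\log p_t\,d\lambda$ are nondecreasing and lie in $[0,\log M]$. Hence some $T\in\{0,N,\dots,(\lceil1/\epsilon\rceil-1)N\}$ satisfies $k_{T+N}-k_T\le\epsilon\log M$. Condition on the first $T$ cases, and take the grid of Lemma A6. Its size is at most $d^{1/4}$ for large $d$.

Average $E_{\mathcal G}p_T$ over the radius within each shell, and call the result $g$. Radial averaging commutes with rotations, so (R) gives $E\|p_T-g\|_1\le\epsilon+a_d$. Also, $\int g^2\,d\lambda\le M$.

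Now modify the density $(1-\epsilon)g+\epsilon$, giving it the value 1 on null cells. Round its values up to multiples of $1/d$ and cap them at $\lceil d^{1/8}\rceil$. After a rotation, the grid vectors lie in the span of the first $\lceil\log d\rceil$ coordinates, and we move them to the net. Finally, normalize. By (A4) with $u=1/d$ and $w=d^{-1/2}$, these operations cost $O(Md^{-1/8})$ in $L^1$. We obtain a rotation $q$ of a member of $\mathcal F$ such that

$$
q\ge\epsilon/2,\qquad E\|p_T-q\|_1\le3\epsilon+o(1).
$$

Where $q<p_T\le1/\epsilon$, we have $p_T\log(p_T/q)\le(p_T-q)\{1+\log(2/\epsilon^2)\}$. Where $p_T>1/\epsilon$, we have $p_T\log(p_T/q)\le\epsilon p_T^2\log(2/\epsilon^2)$. Therefore

$$
E\,\mathrm{KL}(p_T,q)\le(M+3)\epsilon\{1+\log(2/\epsilon^2)\}+o(1). \tag{A5}
$$

Each of the next $N$ cases has conditional density $p_T$. The expected divergence of their joint conditional law from $q^{\otimes N}$ is

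$$
\sum_{t=T}^{T+N-1}k_t-N\,E\int p_T\log q\,d\lambda\le N\epsilon\log M+N\,E\,\mathrm{KL}(p_T,q).
$$

Their unconditional law is $\tilde P^N$. By convexity, the same bound holds for $\mathrm{KL}(\tilde P^N,Eq^{\otimes N})$.

Since $\tilde P^N$ is rotation-invariant, averaging the second argument over rotations cannot increase this divergence. The averaged measure is at most $|\mathcal F|Q^N$. Hence

$$
\mathrm{KL}(\tilde P^N,Q^N)\le N\epsilon\log M+N\,E\,\mathrm{KL}(p_T,q)+\log|\mathcal F| .
$$

All the bounds are uniform over $\mathcal P$. Apply (2) and (A5), and let $\epsilon\to0$. □

*Proof.* (Theorem 3) Condition on $\tau$, the first $\tau$ cases, the calibration labels and $Y=j$. The new score and the $\ell_j$ calibration scores of class $j$ are then independent, identically distributed and continuous. The rank of the new score is uniform, which proves (a).

For (b), invariance of $\hat h$ follows from its construction, and we may assume that $P\in\mathcal P$. Put $\phi_0=\mathbb I(s>\hat t_0)$ and $\phi_1=\mathbb I(s<\hat t_1)$. Let $E_j$ denote expectation given $Y=j$. Let $\mathcal D$ comprise all training data, $\tau$ and the calibration tie-breakers. When its rank is positive, $E_j(\phi_j\mid\mathcal D)$ is distributed as the corresponding uniform order statistic. Since $\ell_j\to\infty$ in probability,

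$$
E|E_j(\phi_j\mid\mathcal D)-\alpha_j|\to0. \tag{A6}
$$

In particular, $\hat h$ is valid.

We next show that the score approximates the best invariant predictor. Let $\eta_t=\mathrm{pr}(Y_{t+1}=1\mid\mathcal J_t)$ under $P$. On invariant events, sampling from $P$ and sampling from a random rotation of $P$ give the same probabilities. Apply the chain rule for divergence along the inclusions

$$
\mathcal J_t\subseteq\mathcal J_t\vee\sigma(Y_{t+1})\subseteq\mathcal J_{t+1}.
$$

Pinsker's inequality and Proposition 1 then give

$$
\frac1{n'}\sum_{t=n}^{n+n'-1}E(\hat\eta_t-\eta_t)^2\le\frac{\mathrm{KL}(\tilde P^{n+n'},Q^{n+n'})}{2n'}\to0 .
$$

From now on, evaluate $\eta_t$ and $\hat\eta_t$ with the new predictor $X$ in place of $X_{t+1}$.

Let $\mathcal J$ be generated by $\tau$, all tie-breakers, and the invariant events determined by the first $\tau$ cases, the calibration cases and $X$. Put $\eta^*=\mathrm{pr}(Y=1\mid\mathcal J)$. The numbers $v_t=E\eta_t^2$ are nondecreasing and lie in $[0,1]$. By exchangeability and orthogonality of martingale increments,

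$$
E(\eta^*-\eta_\tau)^2=\frac1{n'}\sum_{t=n}^{n+n'-1}(v_{t+\ell}-v_t)\le\ell/n'\to0 .
$$

Consequently

$$
E|s-\eta^*|\to0. \tag{A7}
$$

Train the competitor $h$ on the first $n$ cases, and let $\phi_j'$ be its conditional probability of excluding label $j$. The variables $\phi_j$, $\phi_j'$ and $\hat t_j$ are all $\mathcal J$-measurable. Put $B=\mathbb I(\hat t_1\le\hat t_0)$. Then

$$
\mathcal A_1(\hat h)=E_1\{B(1-\phi_0-\phi_1)\},\qquad\mathcal A_1(h)\ge E_1\{B(1-\phi_0'-\phi_1')\}.
$$

Validity of $h$ and (A6) give $E_1\{B(\phi_1'-\phi_1)\}\le o(1)$. It remains to bound $E_1\{B(\phi_0'-\phi_0)\}$.

Fix $u\in(0,1)$, and put $w=B\,\mathbb I(\hat t_0\le1-u)/(1-\hat t_0)$, with $w=0$ if $\hat t_0=1$. Pointwise, $(\phi_0-\phi_0')(s-\hat t_0)\ge0$. As $w$ is bounded, (A7) implies

$$
E\{w(\phi_0-\phi_0')(Y-\hat t_0)\}\ge-o(1).
$$

Splitting according to $Y$ gives

$$
\pi_1E_1\{B\,\mathbb I(\hat t_0\le1-u)(\phi_0-\phi_0')\}\ge\pi_0E_0\{w\hat t_0(\phi_0-\phi_0')\}-o(1)\ge-o(1).
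$$

The last step again uses validity of $h$ and (A6).

On the remaining event, (A6) and (A7) give

$$
\pi_0\alpha_0\,\mathrm{pr}(\hat t_0>1-u)\le\mathrm{pr}(Y=0,\ s>1-u)+o(1)\le u+o(1).
$$

Thus $\mathcal A_1(\hat h)\le\mathcal A_1(h)+Mu/\alpha_0+o(1)$, and we let $u\to0$. The argument for $\mathcal A_0$ is symmetric.

Remark 2 follows from (A7), because thresholding $\eta^*$ at $1/2$ is optimal among $\mathcal J$-measurable classifiers. □

*Proof.* (Corollary 1) By Theorem 3, it suffices to construct a competitor. Fix $u>0$. Take a grid of size at most $K$ and a feasible rule on it whose ambiguity is within $u$ of the infimum.

Take a net of the unit sphere and rotate it at random. Consider all rules obtained by replacing the grid vectors with net vectors. By (A4), (A) and the Cauchy–Schwarz inequality, a net of fixed small radius gives a rule whose two noncoverage probabilities and ambiguity are within $u$ of those of the original rule. There are $\exp\{O(d)\}$ candidate rules.

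If $n\ge cd$ with $c$ large, Hoeffding's inequality shows that, with probability tending to one, the empirical versions of all these quantities have error at most $u$. Choose the first candidate whose three empirical values are within $2u$ of the original values. If there is none, always return $\{0,1\}$. Finally, return $\{0,1\}$ with additional probability $3u/\min_j\alpha_j$.

This procedure is rotation-invariant and valid. Its ambiguity exceeds the infimum by at most $4u+3u/\min_j\alpha_j+o(1)$. □

### A·3. *Proof for Section* 4

*Proof.* (Theorem 4) Let $\omega$ map the integers to $\{0,1\}$, with $\omega(-1-i)=1-\omega(i)$. Under $P_\omega$, let

$$
X\sim N(0,I_d),\qquad Y=\omega(\lfloor d^{9/2}\theta_1\rfloor).
$$

Only finitely many values of $\omega$ matter. By symmetry $\pi_0=\pi_1=1/2$. The density is at most 2 and does not depend on $|x|$, so (A) and (R) hold as stated.

For (a), take a $d^{-6}$-net of the sphere with at most $(3d^6)^d$ points, and rotate it at random. Among the classifiers $\omega(\lfloor d^{9/2}v^T\theta\rfloor)$ with $v$ in the net, choose one with least training error, breaking ties by the original ordering of the net. This procedure is rotation-invariant and is never ambiguous.

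There are $O(d^{9/2})$ cut points. The argument for (A4), with $w=d^{-5}$, shows that some candidate has error $o(1)$. By Hoeffding's inequality, the selected classifier has error $O\{(d\log d/n)^{1/2}\}+o(1)$ with probability tending to one, uniformly in $\omega$. For $c$ large this is at most $\min_j\alpha_j/2$, which gives validity.

For (b), draw the values $\omega(i)$ $(i\ge0)$ as independent fair bits. Each pair of cells $\{i,-1-i\}$ has probability at most $2d^{-4}$. So with probability at least $1-2/d$, the new predictor falls in a pair that contains no training predictor. On that event $Y$ is a fair bit, independent of the training data and of $X$. Averaging over $\omega$ gives

$$
\mathrm{pr}\{j\notin h(X)\}=2\,\mathrm{pr}\{Y=j,\ j\notin h(X)\}+o(1)\le\alpha_j+o(1).
$$

The average ambiguity is therefore at least $1-\alpha_0-\alpha_1-o(1)$, and so is the ambiguity for some $\omega$. □
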